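\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\def\mbb{\mathbb}
\def\ex{\mathbb{E}}
\def\eb{\overline{\mathbb{E}}}
\def\et{\widetilde{\mathbb{E}}}
\def\calf{\mathcal{F}}
\def\calg{\mathcal{G}}
\def\calc{\mathcal{C}}
\def\calk{\mathcal{K}}
\def\calh{\mathcal{H}}
\def\cala{\mathcal{A}}
\def\calw{\mathcal{W}}
\def\cale{\mathcal{E}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ol{\overline}
\def\ul{\underline}
\def\ac{\acute}
\def\vep{\varepsilon}
\def\pr{\mathrm{pr}}
\def\bmo{{\mathbb{H}^2_{\rm BMO}}}

\begin{document}
\title{Mean-field equilibrium price formation with exponential utility\\ and large unbounded liabilities}
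\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the mean-field backward stochastic differential equation (BSDE) that Fujii and Sekine introduced to describe the market-clearing risk premium among many heterogeneous investors with exponential utility. Their existence theorems require a bounded liability that is either small or of a special additive form. For a risk aversion $\gamma$ that is bounded and bounded away from zero, we prove that a solution exists on the original filtration whenever the liability $F$ satisfies $\ex[e^{q\gamma F}+e^{-\vep\gamma F}]<\infty$ for some $q>1$ and $\vep>0$. The statement is false for every $q<1$. No smallness, continuity or Markovian structure is needed, and the stocks need not span the common noise. The resulting risk premium clears the market in the large population limit, where, for unbounded $F$, admissibility is defined through the martingale measures of finite entropy.
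\end{abstract}

\section{Introduction}
A financial market is in equilibrium when the positions that investors choose at the quoted prices add up to the available supply. If every risk can be traded, such prices can be read off from a representative agent; see Karatzas \& Shreve~\cite{KS}. This device is lost when the investors carry liabilities that the securities do not span. For exponential utilities, the method of Hu, Imkeller \& M\"uller~\cite{HIM} then leads to a coupled system of quadratic-growth BSDEs, one for each investor. The scalar theory of Kobylanski~\cite{Kob} does not extend to systems. In fact, Frei \& dos Reis~\cite{FdR} found a quadratic system with bounded terminal data and no solution.

Fujii \& Sekine~\cite{FS} formulate the problem for a large population exposed to a common noise $W^0$ and to idiosyncratic noises. For a representative investor with risk aversion $\gamma$, liability $F$ and idiosyncratic noise $W^1$, they arrive at the mean-field BSDE
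\begin{equation}\label{mf}
\begin{split}
Y_t=F&+\int_t^T\Bigl(\wh\gamma Z_s^{0\parallel}\eb[Z_s^{0\parallel}]^\top-\frac{\wh\gamma^2}{2\gamma}|\eb[Z_s^{0\parallel}]|^2+\frac{\gamma}{2}\bigl(|Z_s^{0\perp}|^2+|Z_s^1|^2\bigr)\Bigr)ds\\
&-\int_t^TZ_s^0dW_s^0-\int_t^TZ_s^1dW_s^1,\qquad t\in[0,T].
\end{split}
\end{equation}
Here $\eb$ is the conditional expectation given $W^0$, $\wh\gamma:=1/\ex[1/\gamma]$, and $Z^{0\parallel}$, $Z^{0\perp}$ are the components of $Z^0$ along and orthogonal to the traded directions. Using the contraction method of Tevzadze~\cite{Tev}, they solve (\ref{mf}) when $\|F\|_\infty$ is small \cite[Theorem 4.1]{FS}. They also solve it when $\gamma F$ is the sum of a bounded common part and a bounded idiosyncratic part. They show that a bounded solution yields an asymptotically market-clearing risk premium, and leave the general solvability of (\ref{mf}) open.

The model has since been extended to habit formation and partial observation, with quadratic Gaussian specifications that reduce to Riccati equations; see Sekine~\cite{Sek1}. A version with default is solved in \cite{Sek2} for Markovian data and a short horizon. Horst, Schmidek \& Zhang~\cite{HSZ} construct finite-population and mean-field equilibria, and prove convergence of the former to the latter, under a smallness condition that is independent of the population size. Quadratic mean-field BSDEs are also studied by Hibon, Hu \& Tang~\cite{HHT} and, for large bounded data with some continuity, by Ding, Nam \& Wen~\cite{DNW}. Their mean-field terms are ordinary expectations and hence deterministic, as is the premium in the mean-field pricing equilibrium of Zhang~\cite{Zh}. In (\ref{mf}) this term is an unknown stochastic process.

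For finitely many investors, Kardaras, Xing \& \v{Z}itkovi\'c~\cite{KXZ} obtain a unique equilibrium for non-Markovian endowments that are small in an entropic BMO sense. Xing \& \v{Z}itkovi\'c~\cite{XZ} remove the smallness for bounded H\"older continuous functions of a finite-dimensional diffusion. Recently, Wang~\cite{Wang} proved existence for all bounded non-Markovian data for a different system, which has two equations and a one-dimensional Brownian motion. None of these results covers (\ref{mf}) with a general bounded liability.

In this paper, we prove that (\ref{mf}) has a solution, adapted to the original filtration, whenever $\gamma$ is bounded and bounded away from zero and
\begin{equation}\label{moment}
\ex\bigl[e^{q\gamma F}+e^{-\vep\gamma F}\bigr]<\infty\quad\text{for some $q>1$ and some $\vep>0$}
\end{equation}
(Theorem~\ref{th-main}). The volatility of the stocks is as general as in \cite{FS}, so that part of the common noise may be untraded. Condition (\ref{moment}) holds for every bounded liability and every Gaussian one. The threshold $1$ for the exponent cannot be lowered (Proposition~\ref{prop-sharp}). The associated risk premium clears the market with a mean-square error of order $1/N$ for $N$ investors (Theorem~\ref{th-clearing}). For bounded $F$ this holds with the admissible strategies of \cite{FS}. For unbounded $F$ we use the strategies whose wealth is a supermartingale under all equivalent local martingale measures of finite entropy. We do not settle the endpoint $q=1$, and we prove uniqueness only among bounded solutions when $\|\gamma F\|_\infty\le1/22$, a range that contains the one in \cite[Theorem 4.1]{FS}.

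The proof has three parts. The first is an a priori estimate. An upper bound for each investor and a lower bound for the population average are familiar from \cite{KXZ,XZ}, but with a continuum of investors they give no pointwise lower bound for an individual. We get one by comparing two investors who face the same prices, using the convexity argument of Briand \& Hu~\cite{BH}. The second part is compactness in the idiosyncratic variable. It rests on the dual representation of convex BSDEs, which Delbaen, Hu \& Richou~\cite{DHR} use under a moment condition of the type (\ref{moment}), and on a self-improving entropy estimate in the manner of Gehring's lemma~\cite{Geh,Kaz}. The third part deals with the common noise, in which we have no compactness at all. We let the regularization parameter be an adapted process, so that approximate solutions can be pasted together. We then combine the random subsequences of Kabanov \& Stricker~\cite{KaS} with a minimality argument and the classical Mittag-Leffler construction for inverse limits. Sets of limit values of approximate solutions, shrunk to a self-consistent family, also appear in \cite{Wang}, where the construction is completed by planar convexity and degree theory.

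Section~\ref{sec-notation} fixes the notation. Section~\ref{sec-model} describes the market and verifies the optimal strategy. Section~\ref{sec-existence} proves the existence theorem, Section~\ref{sec-clearing} treats market clearing, and Section~\ref{sec-conclusion} lists some remaining questions. Three routine proofs are in the Appendix.

\section{Notations}\label{sec-notation}
Fix $T>0$. We use the probability spaces of \cite{FS}. All filtrations are augmented in the usual way.
\begin{itemize}
\item $(\Omega^0,\calf^0,\mbb P^0)$ carries a $d_0$-dimensional Brownian motion $W^0$, which generates $\mbb F^0=(\calf_t^0)$, and $\calf^0=\calf_T^0$.
\item $(\Omega^1,\calf^1,\mbb P^1)$ carries a $d$-dimensional Brownian motion $W^1$ and an independent pair $(\xi,\gamma)$ of real random variables. The $\sigma$-field $\calf_t^1$ is generated by $(\xi,\gamma)$ and $(W_s^1)_{s\le t}$, and $\calf^1=\calf^1_T$. The spaces $(\Omega^i,\calf^i,\mbb P^i)$, $i\ge2$, are copies of this one.
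\item $\mbb F^{0,1}$ and $\mbb F^{0,1,2}$ are the product filtrations on $\Omega^0\times\Omega^1$ and $\Omega^0\times\Omega^1\times\Omega^2$. In these filtrations and in $\mbb F^0$, every martingale is a Brownian stochastic integral plus its initial value, and is therefore continuous.
\end{itemize}
We write $\mbb P$ and $\ex$ on every product space. Unless otherwise stated we work with $\mbb F^{0,1}$, and put $W:=(W^0,W^1)$ and $\ex_t:=\ex[\,\cdot\,|\calf_t^{0,1}]$. The norm of $\mbb L^p$ is $\|\cdot\|_p$, and $X^*:=\sup_t|X_t|$. The following spaces of processes are used.
\begin{itemize}
\item $\mbb S^p$ consists of the continuous adapted $X$ with $X^*\in\mbb L^p$.
\item $\mbb H^p$ consists of the progressively measurable $z$ with $(\int_0^T|z_t|^2dt)^{1/2}\in\mbb L^p$.
\item $\bmo$ consists of the $z\in\mbb H^2$ with $\|z\|_\bmo^2:=\sup_\tau\|\ex_\tau\int_\tau^T|z_t|^2dt\|_\infty<\infty$, where $\tau$ ranges over the stopping times.
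\end{itemize}
For $X=X(\omega^0,\omega^1)$, we denote by $\eb[X]$ its integral over $\omega^1$. When $\gamma$ is bounded and bounded away from zero, we also set
\[
\wh\gamma:=\frac1{\ex[1/\gamma]},\qquad \wt{\mbb P}^1:=\frac{\wh\gamma}{\gamma}\,\mbb P^1,\qquad \et[X]:=\wh\gamma\,\eb[X/\gamma].
\]
Thus $\et$ integrates over $\omega^1$ against the probability measure $\wt{\mbb P}^1$. Averages of processes are taken in their $\mbb F^0$-progressively measurable versions. Stochastic integrands are row vectors, and $u\cdot v:=uv^\top$.

\section{The market and the optimization problem}\label{sec-model}
\subsection{The market and the agents}
\begin{assumption}\label{as-market}
The interest rate is zero. There are $n$ stocks with positive initial prices and dynamics
\[
dS_t={\rm diag}(S_t)\,\sigma_t(dW_t^0+\theta_tdt).
\]
The $\mbb R^{n\times d_0}$-valued process $\sigma$ is given. It is $\mbb F^0$-progressively measurable and satisfies $\ul\lambda I_n\le\sigma_t\sigma_t^\top\le\ol\lambda I_n$ for some positive constants $\ul\lambda,\ol\lambda$.
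\end{assumption}
The unknown is the risk-premium process $\theta\in\mbb H^2$, which must be $\mbb F^0$-progressively measurable with $\theta_t\in{\rm Range}(\sigma_t^\top)$.

\begin{assumption}\label{as-agent}
{\rm (i)} The initial wealth $\xi$ is bounded, and $\ul\gamma\le\gamma\le\ol\gamma$ for some positive constants $\ul\gamma,\ol\gamma$.\\
{\rm (ii)} The liability $F$ is $\calf_T^{0,1}$-measurable and satisfies $(\ref{moment})$.
\end{assumption}

The agent takes prices as given. If she invests the amounts $\pi_t\in\mbb R^n$ in the stocks, her wealth and utility are
\[
\calw_t^\pi:=\xi+\int_0^t\pi_s^\top\sigma_s(dW_s^0+\theta_sds),\qquad U(\pi):=\ex\bigl[-\exp\bigl(-\gamma(\calw_T^\pi-F)\bigr)\bigr].
\]

\begin{definition}
Let $\mathcal M$ be the set of probability measures $\mbb Q\sim\mbb P$ on $\calf_T^{0,1}$ that have finite relative entropy and make $S$ a local martingale. The class $\mbb A_{\rm ent}$ consists of the $\pi\in\mbb H^2$ for which $\calw^\pi$ is a supermartingale under every $\mbb Q\in\mathcal M$. The class $\mbb A_{\rm D}$ consists of the $\pi\in\mbb H^2$ for which $\exp(-\gamma\calw^\pi)$ is of class D.
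\end{definition}
The class $\mbb A_{\rm D}$ is the one used in \cite{HIM,FS} for bounded liabilities. Classes like $\mbb A_{\rm ent}$ are standard in the duality theory of exponential utility; see \cite{six,KXZ}.

\subsection{The normalized BSDE and its verification}
Let $\Pi_t$ be the orthogonal projection onto the row space of $\sigma_t$. In (\ref{mf}), $Z^{0\parallel}:=\Pi Z^0$ and $Z^{0\perp}:=Z^0-\Pi Z^0$. For $z=(z^0,z^1)\in\mbb R^{1\times(d_0+d)}$ we put $z^\parallel:=(\Pi_tz^0,0)$ and $z^\perp:=z-z^\parallel$, so that $z^\perp$ collects all the untraded directions. With $G:=\gamma F$, $y:=\gamma Y$ and $z:=\gamma(Z^0,Z^1)$, equation (\ref{mf}) is equivalent to
\begin{equation}\label{norm}
y_t=G+\int_t^Tf_s(z_s)ds-\int_t^Tz_sdW_s,
\end{equation}
where, with $m:=\et[z^\parallel]$,
\begin{equation}\label{driver}
f(z):=z\cdot m-\frac12|m|^2+\frac12|z^\perp|^2=\frac12|z|^2-\frac12|z^\parallel-m|^2.
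\end{equation}
A solution always means a pair $(y,z)\in\mbb S^2\times\mbb H^2$. To each solution we associate
\begin{equation}\label{theta}
\theta_t^{\rm mfg}:=-\wh\gamma\,\eb[Z_t^{0\parallel}]^\top,\qquad
\pi_t^{\rm opt}:=(\sigma_t\sigma_t^\top)^{-1}\sigma_t\Bigl((Z_t^{0\parallel})^\top+\frac{\theta_t^{\rm mfg}}{\gamma}\Bigr).
\end{equation}
Note that $m=(-(\theta^{\rm mfg})^\top,0)$.

\begin{definition}\label{def-regular}
A solution is called regular if\\
{\rm (i)} $\ex[\exp(\lambda y^*)]<\infty$ for some $\lambda>0$, and $z\in\mbb H^p$ for every $p<\infty$;\\
{\rm (ii)} $L:=\cale\bigl(\int_0^\cdot(m_s+z_s^\perp)dW_s\bigr)$ is a martingale and $\ex[L_T\log L_T]<\infty$.
\end{definition}

\begin{theorem}\label{th-verify}
Let Assumptions~\ref{as-market} and \ref{as-agent} hold, let $(y,z)$ be a regular solution, and take $\theta=\theta^{\rm mfg}$. Then $\mathcal M\ne\emptyset$, and $\pi^{\rm opt}$ is the unique maximizer of $U$ in $\mbb A_{\rm ent}$.
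\end{theorem}
\begin{proof}
Since $\sigma(z^{0\perp})^\top=0$, Girsanov's theorem shows that $\wh{\mbb Q}:=L_T\mbb P$ belongs to $\mathcal M$. Put $X^\pi:=\gamma(\calw^\pi-\xi)$ and $\wh X:=X^{\pi^{\rm opt}}$. Then $d\wh X=(z^\parallel-m)(dW-m^\top dt)$, and subtracting this from (\ref{norm}) gives
\begin{equation}\label{wealth}
\wh X_t=y_t-y_0-\log L_t.
\end{equation}
Hence $\wh X\ge-2y^*-\log L^*$. The variable $2y^*+\log L^*$ has a finite exponential moment, by Definition~\ref{def-regular} and Doob's inequality, so it is integrable under every measure of finite entropy. For $\mbb Q\in\mathcal M$, the $\mbb Q$-local martingale $\wh X$ is therefore a supermartingale, and $\pi^{\rm opt}\in\mbb A_{\rm ent}$. Moreover, $1/L$ is a $\wh{\mbb Q}$-martingale, so $\sup_t\log(1/L_t)$ is $\wh{\mbb Q}$-integrable. By (\ref{wealth}), $\wh X$ is a true $\wh{\mbb Q}$-martingale.

Let $\pi\in\mbb A_{\rm ent}$. From (\ref{wealth}) and $e^x\ge1+x$,
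\[
-U(\pi)=\ex^{\wh{\mbb Q}}\bigl[e^{y_0-\gamma\xi}\,e^{\wh X_T-X_T^\pi}\bigr],\qquad
\ex_0^{\wh{\mbb Q}}\bigl[e^{\wh X_T-X_T^\pi}\bigr]\ge1+\ex_0^{\wh{\mbb Q}}[\wh X_T-X_T^\pi]\ge1.
\]
Thus $U(\pi)\le U(\pi^{\rm opt})$. The choice $\pi=0$ shows that $U(\pi^{\rm opt})$ is finite, so equality forces $X_T^\pi=\wh X_T$. In that case the $\wh{\mbb Q}$-supermartingale $X^\pi$ has constant mean. It is then a martingale and equals $\wh X$, which gives $\pi=\pi^{\rm opt}$.
\end{proof}

\section{Existence of a solution to the mean-field BSDE}\label{sec-existence}
Assumptions~\ref{as-market} and \ref{as-agent} hold throughout Sections~\ref{sec-apriori}--\ref{sec-limit}. The letter $C$ denotes constants that do not depend on the cut-off $k$ introduced below.

\subsection{Regularized equations and a priori estimates}\label{sec-apriori}
Let $\calh:=\mbb L^2(\wt{\mbb P}^1;\mbb R^{1\times(d_0+d)})$. For a number $k\ge1$, a vector $u$ and $z\in\calh$, define
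\begin{gather*}
h_k(u):=\max_{|b|\le k}\Bigl(u\cdot b-\frac12|b|^2\Bigr),\qquad
m^k(z):=\Bigl(1\wedge\frac{k}{\|z\|_\calh}\Bigr)\et[z^\parallel],\\
f^k(z):=z\cdot m^k(z)-\frac12|m^k(z)|^2+h_k(z^\perp).
\end{gather*}
We have $0\le h_k(u)\le|u|^2/2$, and $h_k(u)=|u|^2/2$ for $|u|\le k$. Also $|m^k(z)|\le k\wedge\|z\|_\calh$, and
\begin{equation}\label{growth}
|f^k(z)|\le\frac12|z|^2+|m^k(z)|^2.
\end{equation}
We allow the level $k$ to depend on time and on the common noise. For $j\in\mbb N$, let $\calk_j$ be the set of bounded $\mbb F^0$-progressively measurable processes $k$ with $k\ge j$. For $k\in\calk_1$ we consider
\begin{equation}\label{reg}
y_t=G+\int_t^Tf_s^{k_s}(z_s)ds-\int_t^Tz_sdW_s.
\end{equation}

\begin{lemma}\label{lem-reg}
For each $k\in\calk_1$, $(\ref{reg})$ has a unique solution $(y^k,z^k)\in\mbb S^2\times\mbb H^2$. If $A\in\calf_s^0$ and $k=\ac k$ on $(s,T]\times A$, then $y_t^k=y_t^{\ac k}$ on $A$ for all $t\ge s$.
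\end{lemma}
\begin{proof}
The driver is Lipschitz on $\calh$. See Appendix~\ref{app-reg}.
\end{proof}

When $k$ is fixed, we write $(y,z)$ for $(y^k,z^k)$ and $m_t$ for $m_t^{k_t}(z_t)$. Freezing $m$, we can regard $(y,z)$ as a solution of the scalar BSDE with the convex driver
\begin{equation}\label{frozen}
g_t(u):=u\cdot m_t-\frac12|m_t|^2+h_{k_t}(u^\perp)=\max\Bigl\{u\cdot b-\frac12|b|^2\,;\ b^\parallel=m_t,\ |b^\perp|\le k_t\Bigr\}.
\end{equation}
This driver is the same for all agents, since its randomness comes from $\omega^0$ alone. The maximum is attained at $b=m_t+(1\wedge k_t/|u^\perp|)u^\perp$. We denote by $\beta_t$ the maximizer for $u=z_t$. The process $\beta$ is bounded.

We shall use two standard facts. Let $b$ be a bounded progressively measurable process and $\mbb Q:=\cale(\int b\,dW)_T\,\mbb P$. As the density is square integrable, $\int u\,(dW-b^\top dt)$ is a $\mbb Q$-martingale for every $u\in\mbb H^2$. For a stopping time $\tau\le s$ and an $\calf^{0,1}_s$-measurable $X\in\mbb L^2$, Jensen's inequality gives the entropy inequality
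\begin{equation}\label{entropy}
\ex_\tau^{\mbb Q}\Bigl[X-\frac12\int_\tau^s|b_r|^2dr\Bigr]\le\log\ex_\tau[e^X].
\end{equation}
Both facts also hold in the filtration $\mbb F^{0,1,2}$.

Since $q>1$, we can fix $\delta>0$ such that
\begin{equation}\label{delta}
\frac{1+\delta}{q}+\frac{\delta}{\vep}<1.
\end{equation}
On $\Omega^0\times\Omega^1\times\Omega^2$, a prime denotes the copy that belongs to a second agent: $X':=X(\omega^0,\omega^2)$. We set
\begin{equation}\label{v}
\ol y:=\et[y],\qquad v:=(1+\delta)y'-\delta y.
\end{equation}
By (\ref{delta}) and H\"older's inequality, $e^{v_T}=e^{(1+\delta)G'-\delta G}$ belongs to $\mbb L^p$ for some $p>1$. Hence $\Lambda:=e^{-\delta G}\,\et[e^{(1+\delta)G}]$ is integrable, and we can define
\[
M_t:=\ex_t\bigl[e+e^{qG}+\et[e^{-\vep G}]+\Lambda\bigr].
\]
This martingale does not depend on $k$, and $\log M\ge1$.

\begin{lemma}\label{lem-sub}
There is a constant $c$ such that, for every $k\in\calk_1$,
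\begin{equation}\label{ybound}
|y_t|\le c\log M_t\le\Xi:=c\log M^*,\qquad t\in[0,T].
\end{equation}
The variable $\Xi$ has a finite exponential moment. The processes $e^y$, $e^v$ and $-\ol y$ are submartingales for $\mbb F^{0,1}$, $\mbb F^{0,1,2}$ and $\mbb F^0$, respectively, and are dominated by integrable random variables that do not depend on $k$.
\end{lemma}
\begin{proof}
Work with the Brownian motion $(W^0,W^1,W^2)$. Extend $g$ by the formula (\ref{frozen}), counting the directions of $W^2$ as untraded. Since $h_k$ is radial, $y$ and $y'$ both solve a BSDE with driver $g$. We still call their integrands $z$ and $z'$, after padding them with zeros. The integrand of $v$ is $u:=(1+\delta)z'-\delta z$. As $z'=(u+\delta z)/(1+\delta)$, convexity gives
\[
(1+\delta)g(z')-\delta g(z)\le g(u)=u\cdot b-\frac12|b|^2,
\]
where $b$ is the bounded maximizer at $u$. Changing the measure with the kernel $b$ and using (\ref{entropy}), we obtain
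\begin{equation}\label{vsub}
v_t\le\log\ex\bigl[e^{v_s}\,|\,\calf_t^{0,1,2}\bigr],\qquad t\le s.
\end{equation}
Taking $s=T$ and using Doob's $\mbb L^p$ inequality, we get the domination of $e^v$. Then (\ref{vsub}) is the submartingale property. The same argument with $u=z$ applies to $e^y$, and gives $y_t\le\log\ex_t[e^G]\le\log M_t$.

Next, apply $\et$ to (\ref{reg}). Since $\gamma$ is $\calf_0^1$-measurable, the integral against $W^1$ averages to zero, and
\begin{equation}\label{ybar}
\ol y_t=\et[G]+\int_t^T\et[f_s^{k_s}(z_s)]ds-\int_t^T\et[z_s^0]dW_s^0.
\end{equation}
With $\kappa:=1\wedge k/\|z\|_\calh$, we have
\begin{equation}\label{positive}
\et[f^k(z)]\ge\Bigl(\kappa-\frac{\kappa^2}2\Bigr)|\et[z^\parallel]|^2\ge\frac12|m|^2.
\end{equation}
So $-\ol y$ is a submartingale, and $-\ol y_t\le-\ex_t\et[G]\le\vep^{-1}\log M_t$ by Jensen's inequality.

Finally, take $s=T$ in (\ref{vsub}) and integrate over $\omega^2$ against $\wt{\mbb P}^1$. The weight $\wh\gamma/\gamma'$ is known at time $0$, so Jensen's inequality yields
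\[
(1+\delta)\ol y_t-\delta y_t\le\log\ex_t[\Lambda]\le\log M_t.
\]
Therefore $-y_t\le\delta^{-1}(1+(1+\delta)/\vep)\log M_t$, which proves (\ref{ybound}). It follows that $|\ol y|\le\et[\Xi]$. The exponential moment of $\Xi$ comes from $\mbb P(\log M^*>x)\le e^{-x}\ex[M_T]$.
\end{proof}

\begin{lemma}\label{lem-energy}
For every $p<\infty$, the variables $\int_0^T\bigl(|z_t^k|^2+|f_t^{k_t}(z_t^k)|\bigr)dt$, $k\in\calk_1$, are bounded in $\mbb L^p$.
\end{lemma}
\begin{proof}
One estimates $m$ from (\ref{ybar}) and then applies It\^o's formula to $y^2$. See Appendix~\ref{app-energy}.
\end{proof}

\subsection{Compactness in the idiosyncratic variable}
We want to show that agents with similar histories have similar values, uniformly in $k$. The difference of their values is controlled by an expectation under a dual measure. A bound on the entropy of this measure is not enough for our purpose, because $G$ has only some exponential moments. The next lemma provides the small extra integrability that is needed.

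\begin{lemma}\label{lem-gehring}
There are constants $\alpha>0$ and $C$ such that, for all $k\in\calk_1$ and $t\in[0,T]$, the density $D:=\cale(\int_t^\cdot\beta_sdW_s)_T$ satisfies
\[
\ex\bigl[D(\log^+D)^{1+\alpha}\bigr]\le C.
\]
\end{lemma}
\begin{proof}
Put $\mbb Q:=D\mbb P$ and $\ell_s:=\log\cale(\int_t^\cdot\beta\,dW)_s$ for $s\in[t,T]$. For a stopping time $\tau\ge t$, let $H_\tau:=\frac12\ex_\tau^{\mbb Q}\int_\tau^T|\beta_s|^2ds$. Since $g(z)=z\cdot\beta-|\beta|^2/2$, we have $y_\tau=\ex_\tau^{\mbb Q}[G]-H_\tau$. On the other hand, (\ref{entropy}) gives $q\,\ex_\tau^{\mbb Q}[G]-H_\tau\le\log M_\tau$. Together with (\ref{ybound}), these imply
\[
(q-1)H_\tau\le(1+qc)\log M_\tau.
\]
We have $d\ell=\frac12|\beta|^2ds+\beta(dW-\beta^\top ds)$. Doob's inequality under $\mbb Q$ and $\log M\ge1$ then give
\begin{equation}\label{osc}
\ex_\tau^{\mbb Q}\Bigl[\sup_{s\ge\tau}(\ell_s-\ell_\tau)\Bigr]\le H_\tau+2\sqrt{2H_\tau}\le2H_\tau+2\le c_1\log M_\tau,
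\end{equation}
where $c_1:=2+2(1+qc)/(q-1)$.

Define the nonnegative variables $\ol\ell:=\sup_{s\ge t}\ell_s$ and $\Upsilon:=\sup_{s\ge t}(\log M_s-\ell_s)$. The process $Me^{-\ell}$ is a positive $\mbb Q$-martingale on $[t,T]$ with mean $\ex[M_T]$. Hence
\begin{equation}\label{tail}
\mbb Q(\Upsilon>x)\le e^{-x}\,\ex[M_T].
\end{equation}
For $x>0$, take $\tau:=\inf\{s\ge t;\ \ell_s\ge x\}\wedge T$. The event $\{\ol\ell\ge x\}$ belongs to $\calf_\tau^{0,1}$. On it, $\ell_\tau=x$ and $\log M_\tau\le x+\Upsilon$. Thus (\ref{osc}) yields
\[
\ex^{\mbb Q}\bigl[(\ol\ell-x)^+\bigr]\le c_1\ex^{\mbb Q}\bigl[(x+\Upsilon)1_{\{\ol\ell\ge x\}}\bigr].
\]
Set $\alpha:=1/(2c_1)$, multiply by $\alpha(1+\alpha)x^{\alpha-1}$ and integrate over $x>0$. The result is
\[
\ex^{\mbb Q}\bigl[\ol\ell^{\,1+\alpha}\bigr]\le\frac12\ex^{\mbb Q}\bigl[\ol\ell^{\,1+\alpha}\bigr]+c_1(1+\alpha)\ex^{\mbb Q}\bigl[\Upsilon\,\ol\ell^{\,\alpha}\bigr].
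\]
The left-hand side is finite because $\beta$ is bounded. By H\"older's inequality, the norm of $\ol\ell$ in $\mbb L^{1+\alpha}(\mbb Q)$ is at most $2c_1(1+\alpha)$ times that of $\Upsilon$, which is bounded by (\ref{tail}). It remains to note that $\log^+D\le\ol\ell$.
\end{proof}

Fix $t\in[0,T]$. The private history $a:=(\xi,\gamma,W^1_{\cdot\wedge t})$ takes values in a Polish space. Choose successively finer finite Borel partitions $(\mathcal P_l)_{l\ge1}$ of this space that generate its Borel $\sigma$-field. Let $\calg_l\subset\calf_t^1$ be generated by the events $\{a\in B\}$, $B\in\mathcal P_l$, and put $P_lX:=\ex[X|\calf_t^0\vee\calg_l]$.

\begin{lemma}\label{lem-finite}
For each $t\in[0,T]$, $\ \lim_{l\to\infty}\sup_{k\in\calk_1}\|y_t^k-P_ly_t^k\|_1=0$.
\end{lemma}
\begin{proof}
Let $w:=(W_s^1-W_t^1)_{s\ge t}$. The variables $W^0,a,w$ are independent, and every random variable on $\Omega^0\times\Omega^1$ is a.s.\ a Borel function of them. Let $\varrho$ be the law of $a$. On an extension of the space, take $\ac a$ such that $(a,\ac a)$ is independent of $(W^0,w)$ and has the symmetric law
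\[
\sum_{B\in\mathcal P_l,\ \varrho(B)>0}\varrho(B)\,\varrho(\cdot|B)\otimes\varrho(\cdot|B).
\]
Let $(\ac G,\ac y,\ac z)$ be obtained from $(G,y,z)$ by substituting $\ac a$ for $a$, with $(W^0,w)$ unchanged. Put $\Delta_l:=|G-\ac G|$. Since $a$ and $\ac a$ lie in the same cell, the martingale convergence theorem gives
\begin{equation}\label{Delta}
\ex[\Delta_l]\le2\bigl\|G-\ex[G|\sigma(W^0,w)\vee\calg_l]\bigr\|_1\longrightarrow0.
\end{equation}

On $[t,T]$, enlarge the filtration by $\ac a$. The increments of $W$ remain Brownian, and $(\ac y,\ac z)$ solves the BSDE with the same driver $g$ and terminal value $\ac G$. By (\ref{frozen}), $g(z)-g(\ac z)\le(z-\ac z)\cdot\beta$. With $D$ as in Lemma~\ref{lem-gehring}, it follows that
\[
y_t-\ac y_t\le\ex\bigl[D\Delta_l\,|\,\calf_t^{0,1}\vee\sigma(\ac a)\bigr].
\]
The law of $y_t-\ac y_t$ is symmetric, and $\ex[\ac y_t|W^0,a]=P_ly_t$. Hence
\[
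\|y_t-P_ly_t\|_1\le\|y_t-\ac y_t\|_1\le2\,\ex[D\Delta_l].
\]

Let $\lambda:=(1\wedge\vep)/2$, so that $\ex[e^{\lambda\Delta_l}]\le\ex[e^{2\lambda|G|}]<\infty$. Let $K>1$. On $\{D>K\}$ we have either $\Delta_l\le(4/\lambda)\log D$, or $D^2\le e^{\lambda\Delta_l/2}$. In the second case $D\Delta_l\le K^{-1}\Delta_le^{\lambda\Delta_l/2}$. Lemma~\ref{lem-gehring} therefore gives
\[
\ex[D\Delta_l]\le K\,\ex[\Delta_l]+C(\log K)^{-\alpha}+CK^{-1}.
\]
The right-hand side does not depend on $k$. Let $l\to\infty$, using (\ref{Delta}), and then $K\to\infty$.
\end{proof}

\begin{definition}
A set $\cala$ of random vectors is $t$-stable if $\sum_i1_{A_i}x_i\in\cala$ for every finite partition $(A_i)\subset\calf_t^0$ and all $x_i\in\cala$.
\end{definition}
This property is preserved by $\mbb L^1$-closures, intersections and coordinate projections. If $k^i\in\calk_j$, then $j1_{[0,t]}+\sum_i1_{A_i}k^i1_{(t,T]}$ also belongs to $\calk_j$. Lemma~\ref{lem-reg} thus shows that, for every finite $I\subset[t,T]$,
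\begin{equation}\label{stable}
\mathcal S_I^j:=\bigl\{(y_s^k)_{s\in I};\ k\in\calk_j\bigr\}\quad\text{is $t$-stable}.
\end{equation}
Let $\calc_t$ be the closure of $\{y_t^k;\ k\in\calk_1\}$ in $\mbb L^1$. It is a complete separable metric space and is $t$-stable. We do not claim that it is compact. The following substitute will suffice.

\begin{proposition}\label{prop-compact}
For every sequence $(x_j)$ in $\calc_t$, there are $\calf_t^0$-measurable random integers $\nu_j\ge j$, each taking finitely many values, such that $x_{\nu_j}:=\sum_i1_{\{\nu_j=i\}}x_i$ converges in $\mbb L^1$.
\end{proposition}
\begin{proof}
The $\sigma$-fields $\calg_l$ have countably many atoms $B$ in total. For each of them, the sequence $(\eb[x_j1_B])_j$ is $\calf_t^0$-measurable and bounded by $\eb[\Xi]<\infty$. An a.s.\ bounded sequence of real random variables converges a.s.\ along a strictly increasing sequence of random indices that are measurable for the same $\sigma$-field \cite{KaS}. By a diagonal argument, there are $\calf_t^0$-measurable indices $\wt\nu_1<\wt\nu_2<\cdots$ that work for all $B$ at once. Choose integers $n_j\ge j$ with $\mbb P(\wt\nu_j>n_j)\le2^{-j}$, and set $\nu_j:=\wt\nu_j\wedge n_j$. Almost surely, $\nu_j=\wt\nu_j$ for all large $j$.

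For $x\in\calc_t$, we have $P_lx=\sum_B1_B\,\eb[x1_B]/\mbb P^1(B)$, where the sum is over the non-null atoms of $\calg_l$. So for each $l$, the sequence $(P_lx_{\nu_j})_j$ converges a.s. It is dominated by $P_l\Xi$ and hence converges in $\mbb L^1$. By stability, $x_{\nu_j}\in\calc_t$. Therefore
\[
\limsup_{i,j\to\infty}\|x_{\nu_i}-x_{\nu_j}\|_1\le2\sup_{x\in\calc_t}\|x-P_lx\|_1,
\]
and the right-hand side tends to zero as $l\to\infty$ by Lemma~\ref{lem-finite}.
\end{proof}

\subsection{Selection of a convergent sequence}
Let $\mbb D:=\{iT2^{-l};\ l\ge0,\ 0\le i\le2^l\}$. We seek a single sequence of regularized solutions that converges at every time in $\mbb D$. A diagonal argument is not available: an index chosen with the information at time $t$ changes the solution before $t$, and may destroy convergence obtained there. We get around this by working with sets of limit points.

For a finite $I\subset\mbb D$, let $\calc_I:=\prod_{t\in I}\calc_t$, equipped with the sum $\|\cdot\|$ of the $\mbb L^1$-norms. Let $\pr_I$ denote the projection onto the coordinates in $I$. By convention, $\calc_\emptyset$ is a single point and $\min\emptyset=\infty$.

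\begin{lemma}\label{lem-extend}
Let $I\subset\mbb D$ be finite and let $s\in\mbb D$, $s<\min I$. Let $\cala_1\supset\cala_2\supset\cdots$ be $s$-stable subsets of $\calc_s\times\calc_I$. If $(u_j,x_j)\in\cala_j$ and $x_j\to x$, then there is $u\in\calc_s$ with $(u,x)\in\bigcap_j\ol{\cala_j}$.
\end{lemma}
\begin{proof}
Since the sets decrease, we may pass to a subsequence and assume $\sum_j\|x_j-x\|<\infty$. Proposition~\ref{prop-compact} gives $\calf_s^0$-measurable indices $\nu_j\ge j$ such that $u_{\nu_j}$ converges to some $u$. By stability, $(u_{\nu_j},x_{\nu_j})\in\cala_j$. Finally, $\|x_{\nu_j}-x\|\le\sum_{i\ge j}\|x_i-x\|\to0$.
\end{proof}

\begin{definition}
A backward system is a family $R=(R_I)$ of closed sets $R_I\subset\calc_I$, indexed by the finite subsets of $\mbb D$, such that $R_\emptyset=\calc_\emptyset$ and\\
{\rm (B1)} $\pr_IR_J\subset R_I$ whenever $I\subset J$;\\
{\rm (B2)} $R_I$ is $(\min I)$-stable whenever $I\ne\emptyset$;\\
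{\rm (B3)} $\pr_IR_{I\cup\{s\}}=R_I$ whenever $s\in\mbb D$ and $s<\min I$.
\end{definition}
By (B3) and induction on the size of $I$, all the sets in a backward system are nonempty. Property (B3) allows us to add an earlier time. We show that in a minimal system any time can be added, up to an arbitrarily small error.

\begin{proposition}\label{prop-select}
There are $k^{(j)}\in\calk_j$, $j\in\mbb N$, such that $y_t^{k^{(j)}}$ converges in $\mbb L^1$ for every $t\in\mbb D$.
\end{proposition}
\begin{proof}
{\it Step 1: a first system.} Put $R_I^0:=\bigcap_j\ol{\mathcal S_I^j}$. Property (B1) is clear, and (B2) follows from (\ref{stable}). Let $x\in R_I^0$ and $s<\min I$. Choose $x_j\in\mathcal S_I^j$ with $x_j\to x$. Each $x_j$ is the projection of an element of $\mathcal S^j_{I\cup\{s\}}$. Lemma~\ref{lem-extend} with $\cala_j=\mathcal S_{I\cup\{s\}}^j$ gives (B3). So $R^0$ is a backward system.

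{\it Step 2: a minimal system.} Order the backward systems contained in $R^0$ by inclusion for every $I$, and consider the intersection of a nonempty chain. It consists of closed sets and satisfies (B1) and (B2). There are countably many $I$, and each $\calc_I$ is a separable metric space. By the Lindel\"of property, the intersection is therefore that of countably many members of the chain, and hence that of a decreasing sequence $(R^j)$ of members. If $x\in\bigcap_jR_I^j$ and $s<\min I$, choose $u_j$ with $(u_j,x)\in R_{I\cup\{s\}}^j$. Lemma~\ref{lem-extend} shows that the intersection satisfies (B3). By Zorn's lemma, there is a minimal backward system $R\subset R^0$.

{\it Step 3: density.} Fix $r\in\mbb D$ and define
\[
\wh R_I:=\ol{\pr_IR_{I\cup\{r\}}}\subset R_I.
\]
We claim that $\wh R$ is a backward system. It inherits (B1) from $R$. If $r\le\min I$, then $\wh R_I=R_I$ by (B3). If $r>\min I$, then $R_{I\cup\{r\}}$ is $(\min I)$-stable, and so is $\wh R_I$. This proves (B2).

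For (B3), let $s<\min I$. If $r\le s$, then $\wh R_I=R_I$ and $\wh R_{I\cup\{s\}}=R_{I\cup\{s\}}$, and there is nothing to prove. Suppose $r>s$, and let $x\in\wh R_I$ be the limit of $x_j\in\pr_IR_{I\cup\{r\}}$. Since $s<\min(I\cup\{r\})$, property (B3) of $R$ gives $u_j$ such that
\[
(u_j,x_j)\in\cala:=\pr_{I\cup\{s\}}R_{I\cup\{r,s\}}.
\]
The set $\cala$ is $s$-stable. Lemma~\ref{lem-extend} with $\cala_j=\cala$ gives $u$ with $(u,x)\in\ol\cala=\wh R_{I\cup\{s\}}$, and the claim follows.

By minimality, $\wh R=R$. In other words,
\begin{equation}\label{dense}
\pr_IR_{I\cup\{r\}}\ \text{is dense in}\ R_I\quad\text{for every finite $I\subset\mbb D$ and every $r\in\mbb D$}.
\end{equation}

{\it Step 4: the sequence.} Enumerate $\mbb D=\{t_1,t_2,\dots\}$ and put $I_j:=\{t_1,\dots,t_j\}$. By (\ref{dense}), we can choose successively $x^j\in R_{I_j}$ with $\|\pr_{I_j}x^{j+1}-x^j\|\le2^{-j}$. Then $(x_t^j)_j$ is a Cauchy sequence for each $t\in\mbb D$. Since $R\subset R^0$, there is $k^{(j)}\in\calk_j$ with $\sum_{t\in I_j}\|y_t^{k^{(j)}}-x_t^j\|_1\le2^{-j}$. This sequence has the required property.
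\end{proof}

\subsection{Passage to the limit}\label{sec-limit}
Convergence at fixed times does not by itself prevent the quadratic drivers from concentrating on short intervals. The three submartingales of Lemma~\ref{lem-sub} will exclude this, with the help of a simple observation.

\begin{lemma}\label{lem-uniform}
In any of the three filtrations of Lemma~\ref{lem-sub}, let $X^{(j)}$ be continuous submartingales and let $X$ be a continuous adapted process, all dominated by one integrable random variable. If $X_t^{(j)}\to X_t$ in probability for every $t\in\mbb D$, then $\sup_t(X_t^{(j)}-X_t)^+\to0$ in probability.
\end{lemma}
\begin{proof}
Let $I\subset\mbb D$ be the uniform grid with mesh $h=T2^{-l}$, and put
\[
\zeta:=\max_{s\in I}|X_s^{(j)}-X_s|+\sup_{|s-t|\le h}|X_s-X_t|.
\]
If $s$ is the first grid point with $s\ge t$, then $X_t^{(j)}-X_t\le\ex[X_s^{(j)}-X_t|\calf_t]\le\ex[\zeta|\calf_t]$. By Doob's inequality, $\mbb P(\sup_t(X_t^{(j)}-X_t)>x)\le\ex[\zeta]/x$ for $x>0$. Let $j\to\infty$ and then $h\to0$.
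\end{proof}

We can now prove our first main result.

\begin{theorem}\label{th-main}
Let Assumptions~\ref{as-market} and \ref{as-agent} hold. Then the mean-field BSDE $(\ref{mf})$ has an $\mbb F^{0,1}$-adapted solution $(Y,Z^0,Z^1)$ that is regular in the sense of Definition~\ref{def-regular}. If $F$ is bounded, of any size, this solution belongs to $\mbb S^\infty\times\bmo\times\bmo$.
\end{theorem}
\begin{proof}
A superscript $(j)$ marks the objects associated with the cut-off $k^{(j)}$ of Proposition~\ref{prop-select}. In particular, $f^{(j)}$ is the driver in (\ref{reg}) evaluated at $z^{(j)}$. For $t\in\mbb D$, let $\eta_t$ be the $\mbb L^1$-limit of $y_t^{(j)}$.

{\it Step 1: the limit is continuous.} By Lemma~\ref{lem-sub} and dominated convergence, $|\eta_t|\le\Xi$, and
\[
e^{\eta},\qquad e^{(1+\delta)\eta'-\delta\eta},\qquad-\et[\eta]
\]
are dominated submartingales indexed by $\mbb D$. The first of these shows that, a.s., $\eta$ has one-sided limits along $\mbb D$ at every time. Let $y_t$ be its right limit for $t<T$, and put $y_T:=G$. Then $y$ is c\`adl\`ag and adapted, with $y^*\le\Xi$. Define $\ol y$ and $v$ by (\ref{v}). By dominated convergence in $\omega^1$, for a.e.\ $\omega^0$ the path $\ol y$ is the right-limit regularization of $\et[\eta]$, and its jumps satisfy $\Delta\ol y_t=\et[\Delta y_t]$ for all $t$.

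Thus $e^y$, $e^v$ and $-\ol y$ are c\`adl\`ag submartingales of class D. The martingales in their Doob--Meyer decompositions are continuous, so none of the three processes jumps downwards. Almost surely, for all $t\in(0,T]$,
\[
\Delta y_t\ge0,\qquad\delta\,\Delta y_t\le(1+\delta)\Delta y_t',\qquad\Delta\ol y_t\le0.
\]
For a.e.\ $(\omega^0,\omega^1)$, the middle inequality holds for all $t$ outside a single null set of $\omega^2$. Integrating it over $\omega^2$ against $\wt{\mbb P}^1$, we find
\[
0\le\delta\,\Delta y_t\le(1+\delta)\Delta\ol y_t\le0.
\]
Hence $y$ is continuous. For $t\in\mbb D$, the submartingale properties and the right-continuity of the filtrations give $\eta_t\le y_t$ and $\et[\eta_t]\ge\et[y_t]$. Therefore $\eta_t=y_t$.

{\it Step 2: uniform convergence.} Apply Lemma~\ref{lem-uniform} to the three submartingales, and use $(x-x_0)^+\le e^{-x_0}(e^x-e^{x_0})^+$ for the two exponential ones. We find that
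\[
\sup_t(y_t^{(j)}-y_t)^+,\qquad a_j:=\sup_t(v_t^{(j)}-v_t)^+,\qquad b_j:=\sup_t(\ol y_t-\ol y_t^{(j)})^+
\]
tend to zero in probability. By (\ref{ybound}), they tend to zero in every $\mbb L^p$, $p<\infty$. Integrating $v^{(j)}-v\le a_j$ over $\omega^2$ gives
\[
\delta\,(y_t-y_t^{(j)})\le\int a_j\,\wt{\mbb P}^1(d\omega^2)+(1+\delta)b_j,\qquad t\in[0,T].
\]
Consequently $y^{(j)}\to y$ in $\mbb S^p$ for every $p<\infty$.

{\it Step 3: the equation.} By It\^o's formula and Lemma~\ref{lem-energy},
\[
\ex\int_0^T|z_t^{(i)}-z_t^{(j)}|^2dt\le2\,\ex\Bigl[(y^{(i)}-y^{(j)})^*\int_0^T\bigl(|f_t^{(i)}|+|f_t^{(j)}|\bigr)dt\Bigr]\longrightarrow0
\]
as $i,j\to\infty$. So $z^{(j)}$ converges in $\mbb H^2$ to some $z$, which belongs to every $\mbb H^p$ by Lemma~\ref{lem-energy} and Fatou's lemma. Along a subsequence, $z_t^{(j)}\to z_t$ holds $dt\otimes\mbb P$-a.e., and also in $\calh$ for a.e.\ $(t,\omega^0)$. Since $k^{(j)}\ge j$, both cut-offs are eventually inactive at almost every point. With $m:=\et[z^\parallel]$, we obtain
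\[
f^{(j)}\to f(z),\qquad\beta^{(j)}\to m+z^\perp,\qquad dt\otimes\mbb P\text{-a.e.}
\]
Both $|f^{(j)}|$ and $|\beta^{(j)}|^2$ are bounded by $|z^{(j)}|^2+\et[|z^{(j)}|^2]$, which converges in $\mbb L^1(dt\otimes\mbb P)$. Hence the first convergence holds in $\mbb L^1(dt\otimes\mbb P)$ and the second in $\mbb H^2$. Passing to the limit in (\ref{reg}), we see that $(y,z)$ solves (\ref{norm}).

{\it Step 4: regularity.} Condition (i) of Definition~\ref{def-regular} follows from $y^*\le\Xi$ and Step 3. The densities $\cale(\int\beta^{(j)}dW)_T$ converge to $L_T$ in probability, and they are uniformly integrable by Lemma~\ref{lem-gehring}. Thus $\ex[L_T]=1$, and Fatou's lemma gives $\ex[L_T(\log^+L_T)^{1+\alpha}]<\infty$. This proves (ii).

If $F$ is bounded, then so are $M$ and $y$. Since $f(z)\le|z|^2/2$, the drift of $e^{2y}$ is at least $e^{2y}|z|^2$. It follows that $\|z\|_\bmo^2\le\exp(4\|y^*\|_\infty)$.
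\end{proof}

\subsection{The critical exponent and small liabilities}
The next result shows that Theorem~\ref{th-main} fails if $q>1$ is replaced by any $q<1$.

\begin{proposition}\label{prop-sharp}
Let Assumptions~\ref{as-market} and \ref{as-agent}{\rm (i)} hold, and let $F\in\mbb L^2$. If $(\ref{mf})$ has a solution, then $\ex[\exp(\wh\gamma\,\eb[F])]<\infty$. In particular, let $B$ be a component of $W^0$, and take $\gamma=1$ and $F=aB_T^2/(2T)$ with $a\in\mbb R$. Then $(\ref{mf})$ has a solution if and only if $a<1$.
\end{proposition}
\begin{proof}
For a solution of (\ref{norm}), the process $\ol y=\et[y]$ satisfies (\ref{ybar}) with the driver
\begin{equation}\label{avg}
\et[f(z)]=\frac12|m|^2+\frac12\et[|z^\perp|^2]\ge\frac12|\et[z^0]|^2.
\end{equation}
So $e^{\ol y}$ is a positive local supermartingale for $\mbb F^0$, and $\ex[e^{\ol y_T}]\le e^{\ol y_0}<\infty$. Here $\ol y_T=\wh\gamma\,\eb[F]$. In the example, $\ex[e^{qF}]$ is finite exactly when $qa<1$. This excludes $a\ge1$, while Theorem~\ref{th-main} applies when $a<1$.
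\end{proof}
For $a=1$, this liability is nonnegative and has exponential moments of all orders $q<1$, yet there is no solution.

For small liabilities, the uniqueness in a small ball proved in \cite{FS} extends to all bounded solutions. A global uniqueness result of this kind for finitely many agents is given in \cite{KXZ}.

\begin{proposition}\label{prop-unique}
Let Assumptions~\ref{as-market} and \ref{as-agent} hold with $\Gamma:=\|\gamma F\|_\infty<\infty$. Every solution of $(\ref{norm})$ with $y\in\mbb S^\infty$ satisfies
\[
-3\Gamma\le y\le\Gamma,\qquad\|\theta^{\rm mfg}\|_\bmo\le\|z\|_\bmo\le4\Gamma e^{2\Gamma}.
\]
If $\Gamma\le1/22$, there is exactly one such solution.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-unique}.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 4.1]{FS} is $\|F\|_\infty<1/(48C_\gamma)$, where $C_\gamma$ is a local Lipschitz constant of the driver. The term $\gamma|Z^1|^2/2$ forces $C_\gamma\ge\|\gamma\|_\infty/2$. Hence that hypothesis implies $\Gamma<1/24$.
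\end{remark}

\section{Market clearing in the large population limit}\label{sec-clearing}
We now work on $\Omega^0\times\prod_{i\ge1}\Omega^i$. Agent $i$ observes the common noise and her own information, and has the data
\[
(\xi^i,\gamma^i,F^i):=(\xi,\gamma,F)(\omega^0,\omega^i).
\]
Her utility $U^i$ and her classes $\mbb A_{\rm ent}^i$ and $\mbb A_{\rm D}^i$ are defined on $\Omega^0\times\Omega^i$ as in Section~\ref{sec-model}. Our second main result is the following.

\begin{theorem}\label{th-clearing}
Let Assumptions~\ref{as-market} and \ref{as-agent} hold. Define $\theta^{\rm mfg}$ and $\pi^{\rm opt}$ by $(\ref{theta})$ from the solution of Theorem~\ref{th-main}, and take $\theta=\theta^{\rm mfg}$. Then $\theta\in\mbb H^p$ for every $p<\infty$, and the following hold.\\
{\rm (i)} For each $i$, $\pi^i:=\pi^{\rm opt}(\omega^0,\omega^i)$ is the unique maximizer of $U^i$ in $\mbb A_{\rm ent}^i$.\\
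{\rm (ii)} If $F$ is bounded, then $\theta\in\bmo$, and $\pi^i$ is also the unique maximizer in $\mbb A_{\rm D}^i$.\\
{\rm (iii)} For every $N\in\mbb N$,
\[
\ex\int_0^T\Bigl|\frac1N\sum_{i=1}^N\pi_t^i\Bigr|^2dt=\frac1N\,\ex\int_0^T|\pi_t^{\rm opt}|^2dt<\infty.
\]
\end{theorem}
\begin{proof}
The integrability of $\theta$ follows from that of $z$ by Jensen's inequality. Statement (i) is Theorem~\ref{th-verify}.

For (ii), we recall \cite[Corollary 3.1 and Theorem 3.3]{FS}. If $F$ is bounded and $\theta\in\bmo$ is a risk-premium process, then the scalar BSDE with terminal value $F$ and driver
\begin{equation}\label{single}
-Z^{0\parallel}\theta-\frac{|\theta|^2}{2\gamma}+\frac\gamma2\bigl(|Z^{0\perp}|^2+|Z^1|^2\bigr)
\end{equation}
has a unique bounded solution, and the unique maximizer of $U$ in $\mbb A_{\rm D}$ is given by $\pi^\top\sigma=Z^{0\parallel}+\theta^\top/\gamma$. By Proposition~\ref{prop-unique}, $\theta^{\rm mfg}\in\bmo$. For this choice of $\theta$, our solution of (\ref{mf}) is a bounded solution of the scalar BSDE. This proves (ii).

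Finally, (\ref{theta}) and $\eb[1/\gamma]=1/\wh\gamma$ give $\eb[\pi_t^{\rm opt}]=0$. Conditionally on $\calf^0$, the variables $\pi_t^i$ are therefore independent, identically distributed and centered. Expanding the square gives (iii).
\end{proof}

For bounded liabilities, no equilibrium in $\bmo$ is missed by (\ref{mf}). Within this class, the next corollary confirms the uniqueness expected in \cite[Remark 5.2]{FS}.

\begin{corollary}
Let Assumptions~\ref{as-market} and \ref{as-agent} hold with $F$ bounded. Call a risk-premium process $\theta\in\bmo$ an equilibrium if the maximizers $\pi^i\in\mbb A_{\rm D}^i$ satisfy $N^{-1}\sum_{i\le N}\pi^i\to0$ in $dt\otimes\mbb P$-measure. Then the equilibria are exactly the processes $\theta^{\rm mfg}$ given by the bounded solutions of $(\ref{mf})$. An equilibrium always exists, and it is unique if $\|\gamma F\|_\infty\le1/22$.
\end{corollary}
\begin{proof}
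The proofs of (ii) and (iii) above apply to any bounded solution. Conversely, let $\theta$ be an equilibrium, and let $(Y,Z^0,Z^1)$ be the bounded solution for the driver (\ref{single}). By uniqueness, the solution for agent $i$ is the same function evaluated at $(\omega^0,\omega^i)$. Conditional independence gives
\[
\frac1N\sum_{i=1}^N(\pi^i)^\top\sigma\longrightarrow\eb[Z^{0\parallel}]+\frac{\theta^\top}{\wh\gamma}\quad\text{in }\mbb H^2.
\]
This limit must vanish, and substitution into (\ref{single}) yields (\ref{mf}). The last assertion follows from Theorem~\ref{th-main} and Proposition~\ref{prop-unique}.
\end{proof}

\section{Conclusion and discussions}\label{sec-conclusion}
We have shown that the mean-field BSDE of Fujii and Sekine is solvable under the moment condition (\ref{moment}), and that the solution gives a risk premium which clears the market as the population grows. The size of the liabilities, their dependence on the paths, and the presence of untraded common noise are thus no obstacle to existence under this condition.

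Several questions remain. We use $q>1$ in (\ref{delta}) and in Lemma~\ref{lem-gehring}. We do not know whether $q=1$ suffices, nor whether the exponential moment of the negative part of $F$ can be weakened. The selection in Proposition~\ref{prop-select} is not constructive, and it gives neither uniqueness nor stability for large liabilities. It would also be of interest to carry the argument over to the models with consumption or default in \cite{Sek1,Sek2}. In the latter case, the proof of Theorem~\ref{th-main} would need a new argument at Step 1, since martingales may jump.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem-reg}}\label{app-reg}
Fix a number $k\ge1$, and let $z,\ac z\in\calh$ with $\|\ac z\|_\calh\le\|z\|_\calh$. Put $\kappa:=1\wedge k/\|z\|_\calh$ and define $\ac\kappa$ likewise. Then $\kappa\le\ac\kappa$ and $\ac\kappa\|\ac z\|_\calh\le\kappa\|z\|_\calh\le k$. Hence
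\[
|m^k(z)-m^k(\ac z)|\le\kappa\|z-\ac z\|_\calh+(\ac\kappa-\kappa)\|\ac z\|_\calh\le2\kappa\|z-\ac z\|_\calh.
\]
Since $|m^k|\le k$, $\kappa\|\ac z\|_\calh\le k$ and $h_k$ is $k$-Lipschitz, the three terms of $f^k$ are Lipschitz from $\calh$ to $\mbb L^2(\wt{\mbb P}^1)$ with constants $3k$, $2k$ and $k$. For $k\in\calk_1$, we deduce
\[
\ex\bigl[|f_t^{k_t}(z_t)-f_t^{k_t}(\ac z_t)|^2\bigr]\le36\,(\ol\gamma/\ul\gamma)\,\|k\|_\infty^2\,\ex\bigl[|z_t-\ac z_t|^2\bigr].
\]
Also $f^k(0)=0$ and $G\in\mbb L^2$. The usual Picard map is thus a contraction for the norm $(\ex\int_0^Te^{\lambda t}|z_t|^2dt)^{1/2}$ with $\lambda$ large. This gives existence and uniqueness on $[0,T]$, and likewise on $[s,T]$ for any square-integrable terminal value.

If $A\in\calf_s^0$, then $f^k(1_Az)=1_Af^k(z)$, because $A$ does not depend on $\omega^1$. So $1_A(y^k,z^k)$ and $1_A(y^{\ac k},z^{\ac k})$ both solve, on $[s,T]$, the equation with cut-off $k$ and terminal value $1_AG$. They coincide by uniqueness. \qed

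\subsection{Proof of Lemma~\ref{lem-energy}}\label{app-energy}
The Garsia--Neveu inequality \cite[Chapter VI]{DM} states the following. Let $A$ be a continuous adapted increasing process with $A_0=0$, and suppose $\ex[A_T-A_\tau|\calf_\tau]\le\ex[\zeta|\calf_\tau]$ for all stopping times $\tau$. Then $\|A_T\|_p\le p\|\zeta\|_p$ for $p\ge1$. By (\ref{ybar}) and (\ref{positive}), it applies in $\mbb F^0$ with $A=\int_0^\cdot|m_t|^2dt$ and $\zeta=4\,\et[\Xi]$. Hence $J:=(\int_0^T|m_t|^2dt)^{1/2}$ is bounded in every $\mbb L^p$, uniformly in $k$.

Let $\tau$ be a stopping time for which $V:=(\int_0^\tau|z_t|^2dt)^{1/2}$ is bounded. Since $h_k\ge0$, we have $|f^k(z)|\le f^k(z)+2|z||m|+|m|^2$. By (\ref{reg}) and (\ref{ybound}),
\[
\int_0^\tau|f_t^{k_t}(z_t)|dt\le2\Xi+\Bigl|\int_0^\tau z_tdW_t\Bigr|+2JV+J^2.
\]
It\^o's formula for $y^2$ gives
\[
V^2\le\Xi^2+2\Xi\int_0^\tau|f_t^{k_t}(z_t)|dt+2\Bigl|\int_0^\tau y_tz_tdW_t\Bigr|.
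\]
Take $\mbb L^p$-norms. As $\Xi$ and $J$ have uniformly bounded moments of all orders, the H\"older and Burkholder--Davis--Gundy inequalities yield $\|V\|_{2p}^2\le C(1+\|V\|_{2p})$. So $\|V\|_{2p}\le C$, and we can let $\tau\uparrow T$. The bound on the driver follows from (\ref{growth}). \qed

\subsection{Proof of Proposition~\ref{prop-unique}}\label{app-unique}
Let $(y,z)$ be a solution with $y$ bounded. The frozen driver $u\mapsto u\cdot m-|m|^2/2+|u^\perp|^2/2$ is convex and at most $|u|^2/2$. By It\^o's formula and the convexity inequality in the proof of Lemma~\ref{lem-sub}, $e^y$ and $e^{(1+\delta)y'-\delta y}$ are bounded submartingales, now for every $\delta>0$. Hence $y\le\Gamma$ and $(1+\delta)y'-\delta y\le(1+2\delta)\Gamma$. By (\ref{avg}), $\ol y\ge-\Gamma$. Integrating the second inequality over $\omega^2$ and letting $\delta\to\infty$, we get $y\ge-3\Gamma$.

Let $\phi(x):=e^x-1-x$. On $[0,\infty)$ we have $\phi'\ge0$ and $\phi''-\phi'=1$. So the drift of $\phi(y+3\Gamma)$ is at least $|z|^2/2$, and
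\[
\|z\|_\bmo^2\le2\phi(4\Gamma)\le\rho^2,\qquad\rho:=4\Gamma e^{2\Gamma}.
\]
For any $u\in\bmo$, Jensen's inequality gives
\[
\ex_t\int_t^T|\et[u_s]|^2ds\le\et\Bigl[\ex_t\int_t^T|u_s|^2ds\Bigr]\le\|u\|_\bmo^2.
\]
The left-hand side is continuous in $t$, so the bound extends to stopping times. Thus $\et$ does not increase the $\bmo$-norm, and $\|\theta^{\rm mfg}\|_\bmo=\|m\|_\bmo\le\|z\|_\bmo$.

Now let $(\ac y,\ac z)$ be a second bounded solution, and let $\Delta$ denote differences. Put $\beta:=m+z^\perp$ and $\psi:=z^\parallel-m$. Their $\bmo$-norms are at most $\sqrt2\rho$ and $2\rho$. From (\ref{driver}),
\[
\Delta f=\frac12(\beta+\ac\beta)\cdot\Delta z+\frac12(\psi+\ac\psi)\cdot\Delta m.
\]
Therefore
\[
K:=\sup_\tau\Bigl\|\ex_\tau\int_\tau^T|\Delta f_t|dt\Bigr\|_\infty\le(2+\sqrt2)\rho\,\|\Delta z\|_\bmo.
\]
We have $|\Delta y|\le K$, and It\^o's formula for $(\Delta y)^2$ gives $\|\Delta z\|_\bmo^2\le2K^2$. Hence $\|\Delta z\|_\bmo\le(2+2\sqrt2)\rho\,\|\Delta z\|_\bmo$. If $\Gamma\le1/22$, then $\rho<1/5$, so that $\Delta z=0$ and $\Delta y=0$. Existence is given by Theorem~\ref{th-main}. \qed

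\end{document}
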